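# Asymptotic Minimax Risk of Misspecified Parametric Models under Log Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the leading term of the minimax excess log loss of a regular $d$-parameter model when the law of the response is arbitrary. It is $d/(2n)$, the same as when the model is correct. Bounds of order $d/n$ were requested by Grünwald and Kotłowski (2011). Mourtada and Gaïffas (2022) obtained them for particular models, leaving a gap of a factor two for the Gaussian linear model. Our theorem covers general smooth conditional models on compact parameter sets, with no convexity assumption. Its main hypothesis is a moment of order $q>\max(d,2)$ for the score under the model, and we show that the risk can be infinite when $2<q<d$. For the Gaussian linear model with unrestricted coefficients, we also give an explicit estimator and a finite-sample bound that removes the factor two to leading order.

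Keywords: misspecification, log loss, improper learning, minimax risk, normalized maximum likelihood.

## 1 Introduction and Backgrounds

### 1.1 The Price of Misspecification

Suppose that a correct, regular model with $d$ parameters is fitted to $n$ observations by maximum likelihood. Its expected test loss exceeds the optimal loss by about $d/(2n)$, and its expected training loss falls below the optimal loss by the same amount.

When the model is wrong, $d$ is replaced in both places by the trace $\operatorname{tr}(J^{-1}G)$ of Takeuchi (1976). Here $J$ is the Hessian of the risk and $G$ is the covariance of the score, both at the best parameter. This trace depends on the data law and can be arbitrarily large.

A predictor that is allowed to leave the model can do better. We ask how much of the extra cost is unavoidable in the worst case, and show that to leading order none of it is.

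### 1.2 Cumulative and Individual Risks

Earlier work treats misspecified prediction in three settings.

- **The cumulative setting.** Under regularity conditions, the total regret over $n$ rounds is $\frac d2\log n+O(1)$ on every sequence (Shtarkov, 1987; Rissanen, 1996; Takeuchi and Barron, 2013). Feder and Polyanskiy (2021) study the version with misspecified i.i.d. data. Averaging the sequential predictions (Barron, 1987) bounds the risk at sample size $n$ by $O(d\log n/n)$.

- **The pointwise setting.** For a fixed data law satisfying regularity conditions, the Bayes predictive density has excess risk $d/(2n)+o(1/n)$ even if the model is wrong (Watanabe, 2010). The remainder depends on the law. The conditions exclude heavy tails, singular Hessians and multiple best parameters, so no minimax bound follows.

- **The distribution-free individual setting.** Here one wants a bound at sample size $n$ that holds uniformly over data laws. Grünwald and Kotłowski (2011) posed the problem of obtaining individual risk bounds without the logarithm. Mourtada and Gaïffas (2022) gave such bounds for multinomial, Gaussian and logistic models. They found the sharp value for the Gaussian location family, while for the Gaussian linear model their bound is twice the well-specified minimax risk. Vituri and Feder (2024, 2026) express the minimax risk as a penalized conditional capacity and argue that it is governed by the model rather than by the class of data laws.

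We work in the third setting. To our knowledge, the leading constant was unknown for general smooth models, including linear and logistic regression.

The factor two has a simple origin. Leave-one-out arguments bound the difference between the test loss and the training loss of the maximum likelihood estimator. By Section 1.1, this difference is about $d/n$ even for a correct model.

### 1.3 Conditional Density Model

Let $U\subset\mathbb R^d$ be open and let $\Theta\subset U$ be compact. For $\theta\in U$, let $p_\theta(y\mid x)$ be a conditional density with respect to a $\sigma$-finite measure $\mu$. Write $s_\theta=\nabla_\theta\log p_\theta$ for the score and $\mathbb E_{\theta,x}$ for expectation over $y\sim p_\theta(\cdot\mid x)$. Ordinary density estimation is the case where $x$ takes a single value.

An estimator $\hat p$ maps $n$ i.i.d. pairs with law $P$ to a conditional density, which need not belong to the model. With $(x_*,y_*)\sim P$ independent of the sample, its excess risk is
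$$
\mathcal E_n(\hat p,P)=\sup_{\theta\in\Theta}\ \mathbb E\log\frac{p_\theta(y_*\mid x_*)}{\hat p(y_*\mid x_*)} .
$$
An undefined expectation counts as $+\infty$. For a nonempty class $\mathcal D$ of covariate laws, set
$$
R_n(\Theta,\mathcal D)=\inf_{\hat p}\ \sup_{P:\,P_X\in\mathcal D}\mathcal E_n(\hat p,P).
$$
The conditional law of $y$ given $x$ is unrestricted. We use $\|\cdot\|$ for the Euclidean and operator norms, and $\mathbb B(\theta,r)$ for a closed ball.

Section 2 gives two tools from sequential prediction. Section 3 states the main results, and Section 4 discusses them. The longer proofs are in the appendices.

## 2 Localized Regret of Smooth Families

The first tool shows that a family with little Fisher information has small regret near a given point, on every sequence. It uses normalized maximum likelihood with a weight function (Grünwald, 2007). The device of controlling the $q$-th root of a likelihood, with $q>d$, goes back to Ibragimov and Has'minskii (1981).

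**Proposition 1 (Localized regret).** *Let $q>\max(d,2)$. Let $f_\theta(y\mid x)$ be positive conditional densities that are $C^1$ in $\theta$ on a neighborhood of $\mathbb B(\theta_0,r)$. Suppose that for every $x$ and every $\theta$ in this ball, the score under $f_\theta(\cdot\mid x)$ has mean zero, $L^2$ norm at most $v_2$, and $L^q$ norm at most $v_q$. For $\alpha>0$, define a density in $y^m=(y_1,\dots,y_m)$ by*
$$
Q(y^m\mid x^m)\ \propto\ \sup_{\theta\in\mathbb B(\theta_0,r)}e^{-\alpha\|\theta-\theta_0\|^2}\prod_{i=1}^m f_\theta(y_i\mid x_i).\tag{2.1}
$$
*Then, for every sequence and every $\theta$ in the ball,*
$$
\log\frac{\prod_i f_\theta(y_i\mid x_i)}{Q(y^m\mid x^m)}\le \alpha\|\theta-\theta_0\|^2+q\log\Big(1+C_{d,q}\frac{v_2m^{1/2}+v_qm^{1/q}}{\sqrt\alpha}\Big).
$$

*Proof.* See Appendix A. ∎

The second tool is the usual averaging conversion, in a form that requires no integrability of $P$.

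**Proposition 2 (Conversion).** *Let $m\ge2$ and suppose that $\sup_x\int\sup_{\theta\in\Theta}p_\theta(y\mid x)\,d\mu(y)<\infty$. Let $Q(y^m\mid x^m)$ be a density whose marginals in $y^t$, $t\le m$, are everywhere positive and finite. There is an estimator $\hat p$ based on $m-1$ observations such that, for all $P$ and $\theta\in\Theta$,*
$$
\mathbb E\log\frac{p_\theta(y_*\mid x_*)}{\hat p(y_*\mid x_*)}\le\frac1m\,\mathbb E_{P^m}\log\frac{\prod_ip_\theta(y_i\mid x_i)}{Q(y^m\mid x^m)}+\frac2{m^2},
$$
*whenever the ratio on the right is bounded above. The ratio on the left is bounded above by a constant that does not depend on $Q$.*

*Proof.* See Appendix B. ∎

Applied to the model itself, these tools do not give a sharp constant. We will apply them to a modified family whose Fisher information is close to zero.

## 3 Minimax Risk for Misspecified Models

### 3.1 Theoretical Results

The following assumptions concern only the model and the covariate law.

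**Assumption A1.** For every $(x,y)$, the map $\theta\mapsto p_\theta(y\mid x)$ is positive and $C^1$ on $U$. For some $q>\max(d,2)$ and $B<\infty$,
$$
\mathbb E_{\theta,x}\|s_\theta\|^q\le B^q\qquad\text{for all }\theta\in U\text{ and all }x.
$$

**Assumption A2.** As $\rho\downarrow0$,
$$
\omega(\rho):=\sup_x\ \sup_{\theta,\theta'\in U,\ \|\theta-\theta'\|\le\rho}\mathbb E_{\theta,x}\min\{1,\|s_\theta-s_{\theta'}\|\}\longrightarrow0 .
$$

**Assumption A3.** There is $\lambda>0$ such that
$$
I_\nu(\theta):=\mathbb E_{x\sim\nu}\mathbb E_{\theta,x}s_\theta s_\theta^\top\succeq\lambda I\qquad\text{for all }\theta\in U,\ \nu\in\mathcal D .
$$
Moreover, for each $\rho>0$, the average total variation distance
$$
\mathrm{TV}_\nu(\theta,\theta')=\tfrac12\,\mathbb E_{x\sim\nu}\|p_\theta(\cdot\mid x)-p_{\theta'}(\cdot\mid x)\|_{L^1(\mu)}
$$
is bounded away from zero over $\nu\in\mathcal D$ and $\theta,\theta'\in\Theta$ with $\|\theta-\theta'\|\ge\rho$.

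**Theorem 3.** *Under Assumptions A1–A3, $\limsup_n nR_n(\Theta,\mathcal D)\le d/2$. If $\Theta$ has nonempty interior, then*
$$
R_n(\Theta,\mathcal D)=\frac{d}{2n}+o\Big(\frac1n\Big).
$$
*The lower bound already holds for correctly specified laws with any single covariate law in $\mathcal D$.*

*Proof.* See Appendices C and D. ∎

The proof separates the comparators $p_\theta$ into two groups, using finitely many bounded moment checks. These include a truncated form of the information matrix test of White (1982).

If $p_\theta$ fails a check under $P$, an exponential tilt of $p_\theta$ has smaller risk by a constant, and a crude regret bound suffices. Tilts are used for a similar purpose in the cumulative setting by Takeuchi and Barron (2013).

If $p_\theta$ passes, we tilt it so that its mean of a truncated score approximately matches the empirical mean. This resembles the update in targeted maximum likelihood (van der Laan and Rubin, 2006). It costs a Takeuchi-type trace divided by $2n$, and the checks force that trace to be close to $d$.

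The key step is to apply this tilt to *every* nearby $p_\theta$. The tilted densities then depend only weakly on $\theta$, so Proposition 1 aggregates them at an arbitrarily small multiple of $1/n$. Since that proposition holds on every sequence, it also accounts for any tails of $P$ that the checks cannot detect.

**Corollary 4.** *Let $\Theta$ be compact with nonempty interior. Then $R_n=(1+o(1))\,d/(2n)$ in each of the following cases.*

1. *There are no covariates. The family is identifiable, positive and $C^1$ in $\theta$. Its Fisher information is nonsingular, and its $q$-th score moment is locally bounded for some $q>\max(d,2)$.*
2. *The model is $p_\theta(y\mid x)=\exp\{y\,\theta^\top x-A(\theta^\top x)\}$, with $A$ finite and strictly convex on $\mathbb R$. The covariates satisfy $\|x\|\le R$, and $\mathcal D=\{\nu:\mathbb E_\nu xx^\top\succeq\lambda_0I\}$ for some $\lambda_0>0$.*

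*Proof.* Shrink $U$ to have compact closure inside the parameter domain. In both cases A2 follows from joint continuity, compactness and Scheffé's lemma. In case 1, A3 follows because the information and the total variation distance are continuous in the parameter (Appendix C, Step 0).

In case 2, the natural parameter ranges over a compact interval. All score moments are therefore bounded, and $A''$ is bounded below. Choose $t$ such that $\{y>t\}$ has probability strictly between 0 and 1. This probability has a positive continuous derivative in the natural parameter. Hence, for some $c>0$,
$$
\mathrm{TV}_\nu(\theta,\theta')\ge c\,\mathbb E_\nu|x^\top(\theta-\theta')|\ge c\lambda_0\|\theta-\theta'\|/R .\qquad∎
$$

Case 1 includes the normal family with unknown mean and covariance, and Student location–scale families. Case 2 includes logistic, Poisson and Gaussian regression.

### 3.2 More Theoretical Results

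Classical regularity alone does not imply Theorem 3. The required moment order must grow with the dimension.

**Proposition 5 (The moment threshold).** *Let $d\ge3$ and $2<q<d$. There is a model without covariates that satisfies A2, A3, and A1 with this value of $q$, but has $R_n=\infty$ for every $n$.*

*Proof.* See Appendix E. ∎

Theorem 3 assumes a compact parameter set and a fixed dimension. For the Gaussian linear model $p_\theta(\cdot\mid x)=N(\theta^\top x,1)$, both restrictions can be removed.

**Assumption A4.** $\mathbb E\|x\|^2<\infty$, $\mathbb Ey^2<\infty$, and $A_n=\sum_{i\le n}x_ix_i^\top$ is almost surely invertible.

Let $\hat\theta_{\rm LS}$ be the least squares estimator. Define the leverage $h$ of the test point, and its transform $\ell$, by
$$
h=x_*^\top(A_n+x_*x_*^\top)^{-1}x_*,\qquad \ell(h)=-\log(1-h).
$$
Mourtada and Gaïffas (2022, Section 4) show that the well-specified minimax risk for a given covariate law is $\frac12\mathbb E\,\ell(h)$. Their estimator has misspecified excess risk at most $\mathbb E\,\ell(h)$.

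**Theorem 6.** *For $c\in(0,1)$, put*
$$
\varphi_c(h)=\frac{c(1-c)h}{c+(1-c)h},\qquad w_c(h)=(1-h)^2\{1+\varphi_c(h)\},
$$
*and let $\hat p(\cdot\mid x_*)=N(\hat\theta_{\rm LS}^\top x_*,\,1/w_c(h))$. Under Assumption A4, with $\Theta=\mathbb R^d$,*
$$
\mathcal E_n(\hat p,P)\le\frac12\,\mathbb E\Big[\ell(h)\Big(1+\min\Big\{1,\ c+\frac{2h}c\Big\}\Big)\Big].\tag{3.1}
$$

*Proof.* See Appendix F. ∎

The right side of (3.1) depends only on the covariate law and never exceeds $\mathbb E\,\ell(h)$.

**Corollary 7.** *The following bounds hold uniformly over response laws with $\mathbb Ey^2<\infty$.*

1. *Fix a covariate law for which A4 holds and $\mathbb E\,\ell(h)<\infty$ at some sample size. With $c=n^{-1/2}$, we have $\mathcal E_n(\hat p,P)\le(1+o(1))\,d/(2n)$.*
2. *For nondegenerate centered Gaussian covariates, $n\ge d+2$ and $c=\sqrt{d/n}$,*
$$
\mathcal E_n(\hat p,P)\le\frac{d}{2(n-d-1)}\Big(1+7\sqrt{d/n}\Big).
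$$

*Proof.* See Appendix F. ∎

## 4 Contribution and Discussion

### 4.1 Contributions

Theorem 3 identifies the leading constant of the distribution-free individual risk for regular parametric models. It requires no moment condition on the response, no convexity of the loss and no uniqueness of the best parameter. Proposition 5 shows that its moment exponent cannot be taken below $d$.

Theorem 6 removes the factor two in the Gaussian linear model to leading order. For Gaussian covariates it does so throughout the range $d=o(n)$.

### 4.2 Future works

The estimator behind Theorem 3 is not designed to be computationally efficient, and we give no rate for the remainder. In particular, it does not replace the finite-sample logistic bound of Mourtada and Gaïffas (2022), which also allows degenerate designs. Growing dimension for general models, singular Fisher information and the endpoint $q=d$ are not treated here.

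## A Proof of Proposition 1

Constants in this appendix depend only on $(d,q)$. We use two standard inequalities.

Morrey's inequality (Evans and Gariepy, 1992, Section 4.5.3) states that for $q>d$ and a $C^1$ function $G$ on $\mathbb B=\mathbb B(\theta_0,t)$,
$$
\sup_{\theta\in\mathbb B}|G(\theta)-G(\theta_0)|^q\le\frac{C\,t^q}{|\mathbb B|}\int_{\mathbb B}\|\nabla G\|^q .
$$
Rosenthal's (1970) inequality states that for independent centered real variables and $q\ge2$,
$$
\Big\|\sum_i\xi_i\Big\|_q\le C\Big(\sum_i\mathbb E\xi_i^2\Big)^{1/2}+C\Big(\sum_i\mathbb E|\xi_i|^q\Big)^{1/q}.
$$

Fix $x^m$, and put $F_\theta=\prod_if_\theta(y_i\mid x_i)$, $G_\theta=F_\theta^{1/q}$ and $\sigma=v_2m^{1/2}+v_qm^{1/q}$. Applying Rosenthal's inequality to each coordinate of the score gives
$$
\int\|\nabla G_\theta\|^q\,d\mu^m=q^{-q}\int\|\nabla\log F_\theta\|^qF_\theta\,d\mu^m\le(C\sigma)^q .
$$
Let $W_t=\sup_{\|\theta-\theta_0\|\le\min(t,r)}|G_\theta-G_{\theta_0}|$. Morrey's inequality and Fubini's theorem give $\|W_t\|_{L^q(\mu^m)}\le Ct\sigma$.

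Divide the ball into shells of width $\alpha^{-1/2}$. Then
$$
\sup_\theta e^{-\alpha\|\theta-\theta_0\|^2/q}G_\theta\le G_{\theta_0}+\sum_{j\ge1}e^{-(j-1)^2/q}\,W_{j/\sqrt\alpha}.
$$
The right side has $L^q(\mu^m)$ norm at most $1+C\sigma/\sqrt\alpha$. The normalizing constant in (2.1) is therefore at most $(1+C\sigma/\sqrt\alpha)^q$, which proves the claim. ∎

## B Proof of Proposition 2

Let $\bar p(\cdot\mid x)$ be the density proportional to $\sup_{\theta\in\Theta}p_\theta(\cdot\mid x)$. By hypothesis, $p_\theta\le S\bar p$ for a constant $S$. Define
$$
Q_t=(1-m^{-2})\,Q(y_t\mid y^{t-1},x^m)+m^{-2}\,\bar p(y_t\mid x_t).
$$
By the chain rule, on every sequence,
$$
\sum_{t=1}^m\log\frac{p_\theta(y_t\mid x_t)}{Q_t}\le\log\frac{\prod_tp_\theta(y_t\mid x_t)}{Q(y^m\mid x^m)}+\frac2m .
$$
Each summand is at most $\log(m^2S)$, so expectations may be taken term by term.

Given $m-1$ observations, insert the test pair at position $t$, and let $\hat p_t$ be the resulting density $Q_t$. The $m$ pairs are i.i.d., so $\mathbb E\log(p_\theta/\hat p_t)$ is the expectation of the $t$-th summand. Take $\hat p=m^{-1}\sum_t\hat p_t$ and apply Jensen's inequality. ∎

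## C Proof of Theorem 3: Upper Bound

Here $C$ denotes constants depending only on $(d,q,B,\lambda)$. We fix $\varepsilon>0$, small in terms of these quantities. Asymptotic notation refers to $n\to\infty$ with $\varepsilon$, the model, $\Theta$ and $\mathcal D$ fixed. It is uniform in $P$ and in the comparator. Write $[s]_L$ for the projection of a vector $s$ onto the centered ball of radius $L$.

### Step 0. Differentiation and tilting

By A1,
$$
\mathbb E_{\theta,x}\|s_\theta\|^2\,1\{\|s_\theta\|>L\}\le B^qL^{2-q}.\tag{C.1}
$$
For fixed $x$ and $L$, the maps $\theta\mapsto p_\theta[s_\theta]_L$ and $\theta\mapsto p_\theta[s_\theta]_L[s_\theta]_L^\top$ are continuous in $L^1(\mu)$, by Scheffé's lemma and dominated convergence. By (C.1), the same holds without truncation.

Hence $\theta\mapsto p_\theta(\cdot\mid x)$ is $C^1$ in $L^1(\mu)$, the score has mean zero, and $I_\nu$ is continuous. Whenever the segment from $\theta$ to $\theta'$ lies in $U$,
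$$
\|p_\theta(\cdot\mid x)-p_{\theta'}(\cdot\mid x)\|_{L^1(\mu)}\le B\|\theta-\theta'\|.\tag{C.2}
$$

For a bounded vector function $g(x,y)$ and a $C^1$ map $\tau$ with Jacobian $\tau'$, consider the tilt
$$
f_\theta=\frac{p_\theta\exp\{\tau(\theta)^\top g\}}{\mathbb E_{\theta,x}\exp\{\tau(\theta)^\top g\}} .\tag{C.3}
$$
Its score is $u_\theta=s_\theta+\tau'(\theta)^\top g$ minus the mean of $u_\theta$ under $f_\theta(\cdot\mid x)$. If $|\tau(\theta)^\top g|\le1$, then $f_\theta\le e^2p_\theta$. In that case the $L^2$ and $L^q$ norms of the score under $f_\theta$ are at most $2e$ times those of $u_\theta$ under $p_\theta$.

### Step 1. A bounded substitute for the score

Choose $L\ge1$ with $B^qL^{2-q}\le\varepsilon^2/16$. Then choose $\rho>0$ such that
$$
L^2\rho\le\varepsilon,\qquad 4L^2\omega(3\rho)\le\varepsilon^2/4,
$$
and such that the closed $3\rho$-neighborhood $K$ of $\Theta$ lies in $U$. For $b\in\Theta$, set
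$$
T^b=[s_b]_L-\mathbb E_{b,x}[s_b]_L,\qquad V^b(x)=\mathbb E_{b,x}\,T^b(T^b)^\top .
$$
We drop the superscript when $b$ is fixed. Note that $\|T\|\le2L$.

For $\vartheta\in\mathbb B(b,3\rho)$, write
$$
s_\vartheta-T=(s_\vartheta-[s_\vartheta]_L)+([s_\vartheta]_L-[s_b]_L)+\mathbb E_{b,x}([s_b]_L-s_b).
$$
By (C.1), the first and third terms each have $L^2$ norm at most $\varepsilon/4$ under $p_\vartheta(\cdot\mid x)$. The squared length of the second is at most $4L^2\min\{1,\|s_\vartheta-s_b\|\}$, so its $L^2$ norm is at most $\varepsilon/2$. Thus, for all $x$,
$$
\mathbb E_{\vartheta,x}\|s_\vartheta-T\|^2\le\varepsilon^2,\qquad \mathbb E_{\vartheta,x}\|T\|^2\le(B+1)^2.\tag{C.4}
$$
Together with (C.2) and $L^2\rho\le\varepsilon$, this gives
$$
\|\mathbb E_{\vartheta,x}T\|+\|\mathbb E_{\vartheta,x}TT^\top-V(x)\|+\|\mathbb E_{\vartheta,x}Ts_\vartheta^\top-V(x)\|\le C\varepsilon.\tag{C.5}
$$
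For $\nu\in\mathcal D$, let $V=\mathbb E_\nu V(x)$. By (C.4), $\|V-I_\nu(b)\|\le C\varepsilon$. Hence $\frac34\lambda I\preceq V\preceq CI$.

### Step 2. A finite family of checks

By A3, choose $\kappa\in(0,\rho]$ such that $\mathrm{TV}_\nu(\theta,\theta')>6\kappa$ for all $\nu\in\mathcal D$ and all $\theta,\theta'\in\Theta$ at distance at least $\rho/2$. Let $\mathcal N\subset\Theta$ be a finite net of radius $\rho'=\min\{\rho/2,\ \kappa/(4L^2B)\}$.

Let $\mathcal G$ consist of the functions
$$
1\{p_b>p_{b'}\},\qquad T^b_i,\qquad T^b_iT^b_j\qquad(b,b'\in\mathcal N,\ \ i,j\le d).
$$
All are bounded by $4L^2$. Define the discrepancy
$$
D_P(\theta)=\max_{g\in\mathcal G}\big|\mathbb E_P[g-\mathbb E_{\theta,x}g]\big| .
$$

Put $t_0=\kappa/(16L^4)$. For $g\in\mathcal G$ and $t\in\{0,\pm t_0\}$, let $p_\theta^{tg}$ be the tilt (C.3) with $\tau\equiv t$.

### Step 3. The estimator

Let $m=\lceil\varepsilon^{1/4}n\rceil$ and $k=n-2m+1$. Split the sample into blocks $S_0,S_1,S_2$ of sizes $m$, $k$ and $m-1$.

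1. Let $b$ minimize over $\mathcal N$ the discrepancy computed from the empirical law of $S_0$. This is a minimum distance estimate in the manner of Yatracos (1985). Put $T=T^b$.

2. From $S_1$, form
$$
\hat V=\frac1k\sum_{i\in S_1}V(x_i),\qquad \tau(\vartheta)=\hat V^{-1}\,\frac1k\sum_{i\in S_1}\{T(x_i,y_i)-\mathbb E_{\vartheta,x_i}T\}.
$$
Set $\tau=0$ if $\hat V$ is singular. Let $f_\vartheta$ be the tilt (C.3) with this $\tau$ and $g=T$. Let $\hat\theta$ be a measurable minimizer of $\|\tau\|$ on $\mathbb B(b,\rho)$.

3. Let $Q_{\rm loc}$ be (2.1) for the family $f_\vartheta$ on $\mathbb B(\hat\theta,2\rho)$, with $\alpha=\varepsilon m$. Let $Q_{\rm safe}$ be the uniform mixture, over $b'\in\mathcal N$ and all pairs $(t,g)$, of (2.1) for the family $p_\vartheta^{tg}$ on $\mathbb B(b',\rho')$, with $\alpha=1$.

4. Apply Proposition 2 to $Q=(1-1/m)Q_{\rm loc}+Q_{\rm safe}/m$, using the block $S_2$.

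We check the hypotheses of Proposition 2. Proposition 1 with $m=1$ and a finite cover of $K$ gives $\sup_x\int\sup_{\vartheta\in K}p_\vartheta\,d\mu<\infty$. Given $S_0$ and $S_1$, all tilts are bounded. So $Q$ is positive and at most a constant times $\prod_i\sup_{\vartheta\in K}p_\vartheta(y_i\mid x_i)$, and its marginals are finite everywhere.

Fix $P$ with covariate law $\nu\in\mathcal D$, and fix a comparator $\theta\in\Theta$. By Step 0 and Proposition 1, for all $(t,g)$ and uniformly over sequences,
$$
\log\frac{\prod_ip_\theta^{tg}(y_i\mid x_i)}{Q(y^m\mid x^m)}\le O(\log n).\tag{C.6}
$$
Let $\Lambda=\mathbb E_{P^m}\log(\prod_ip_\theta/Q)$, with $S_0$ and $S_1$ held fixed. Taking $t=0$ in (C.6) shows that $\Lambda\le O(\log n)$ always. Proposition 2 gives
$$
\mathbb E\log(p_\theta/\hat p)\le\mathbb E\Lambda/m+2/m^2.\tag{C.7}
$$

### Step 4. Comparators with $D_P(\theta)>\kappa$

Choose $g$ attaining $D_P(\theta)$, and take $t=\pm t_0$ with the sign of $\mathbb E_P[g-\mathbb E_{\theta,x}g]$. Hoeffding's lemma gives
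$$
\mathbb E_P\log\frac{p_\theta^{tg}}{p_\theta}\ge t_0\kappa-8L^4t_0^2=\frac{\kappa^2}{32L^4}.
$$
By (C.6), $\Lambda\le O(\log n)-m\kappa^2/(32L^4)$. The right side of (C.7) is therefore negative for large $n$.

### Step 5. Comparators with $D_P(\theta)\le\kappa$

**A good event.** Let $b'\in\mathcal N$ be within $\rho'$ of $\theta$. By (C.2), $D_P(b')\le2\kappa$. By Chebyshev's inequality, with probability $1-O(1/n)$ the empirical discrepancy is within $\kappa$ of $D_P$ throughout $\mathcal N$. In that event $D_P(b)\le4\kappa$. The check $1\{p_b>p_{b'}\}$ then gives
$$
\mathrm{TV}_\nu(b,b')\le D_P(b)+D_P(b')\le6\kappa .
$$
Hence $\|b-b'\|<\rho/2$ and $\|\theta-b\|\le\rho$.

Define
$$
M=\mathbb E_P[T-\mathbb E_{\theta,x}T],\qquad \Delta=\frac1k\sum_{i\in S_1}\{T(x_i,y_i)-\mathbb E_{\theta,x_i}T\}-M .
$$
Given $S_0$, both $\Delta$ and $\hat V-V$ are averages of bounded, centered i.i.d. terms. So the event
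$$
E=\{\|\theta-b\|\le\rho,\ \ \|\hat V-V\|\le\varepsilon,\ \ \|\Delta\|\le\rho\}
$$
has probability $1-O(1/n)$. Its complement contributes at most $O(n^{-2}\log n)$ to (C.7).

**The cost of aggregation.** On $E$ we have $\hat V\succeq\lambda I/2$. By (C.5), for $\vartheta\in\mathbb B(b,3\rho)$,
$$
\|\tau'(\vartheta)+I\|=\Big\|\hat V^{-1}\frac1k\sum_{i\in S_1}\{V(x_i)-\mathbb E_{\vartheta,x_i}Ts_\vartheta^\top\}\Big\|\le C\varepsilon\le\frac12.\tag{C.8}
$$
The checks $T_i$ give $\|M\|\le\sqrt d\,\kappa$, so $\|\tau(\theta)\|=\|\hat V^{-1}(M+\Delta)\|\le C\rho$. By (C.8), $\|\tau(\vartheta)\|\le C\rho$ on the whole ball. Therefore
$$
|\tau(\vartheta)^\top T|\le CL\rho\le C\varepsilon\le1.\tag{C.9}
$$

The score of $f_\vartheta$ is the centered version of
$$
u_\vartheta=(s_\vartheta-T)+(\tau'(\vartheta)+I)^\top T .
$$
By Step 0, (C.4) and (C.8), Proposition 1 applies to $Q_{\rm loc}$ with $v_2\le C\varepsilon$ and $v_q\le CL$.

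From now on write $\tau=\tau(\theta)$. Both $\theta$ and $\hat\theta$ lie in $\mathbb B(b,\rho)$, so $\theta\in\mathbb B(\hat\theta,2\rho)\subset\mathbb B(b,3\rho)$. By (C.8) and the choice of $\hat\theta$,
$$
\|\theta-\hat\theta\|\le2\|\tau(\theta)-\tau(\hat\theta)\|\le4\|\tau\| .
$$
Since $q>2$, we have $m^{1/q}=o(m^{1/2})$. Proposition 1 thus gives, on $E$,
$$
\frac\Lambda m\le\mathbb E_P\log\frac{p_\theta}{f_\theta}+16\varepsilon\|\tau\|^2+\frac{C\sqrt\varepsilon+o(1)}m .\tag{C.10}
$$

**The cost of tilting.** Use $e^z\le1+z+\frac12z^2e^{|z|}$ together with (C.9) and (C.5):
$$
\begin{aligned}
\mathbb E_P\log\frac{p_\theta}{f_\theta}
&=-\tau^\top M+\mathbb E_\nu\log\mathbb E_{\theta,x}\exp\{\tau^\top(T-\mathbb E_{\theta,x}T)\}\\
&\le-\tau^\top M+\tfrac12\tau^\top V\tau+C\varepsilon\|\tau\|^2 .
\end{aligned}
$$
Substitute $M=\hat V\tau-\Delta$. On $E$, the first two terms on the right of (C.10) sum to at most
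$$
\tau^\top\Delta-\frac{1-C\varepsilon}2\,\tau^\top V\tau\ \le\ \frac{\Delta^\top V^{-1}\Delta}{2(1-C\varepsilon)}.\tag{C.11}
$$

**The trace.** Suppose that $\|\theta-b\|\le\rho$, an event determined by $S_0$. The checks $T_iT_j$ and (C.5) give
$$
\|\mathbb E_PTT^\top-V\|\le d\kappa+C\varepsilon\le C\varepsilon .
$$
Also $\|\mathbb E_{\theta,x}T\|\le C\varepsilon$. Consequently,
$$
\mathbb E[\Delta^\top V^{-1}\Delta\mid S_0]\le\frac1k\,\mathbb E_P\big\|V^{-1/2}(T-\mathbb E_{\theta,x}T)\big\|^2\le\frac{d+C\varepsilon}k .\tag{C.12}
$$

The right side of (C.11) is nonnegative, so (C.12) also controls its expectation on $E$. Combining (C.7) and (C.10)–(C.12), we obtain
$$
n\,\mathbb E\log\frac{p_\theta}{\hat p}\le\frac{d+C\varepsilon}{2(1-C\varepsilon)(1-2\varepsilon^{1/4})}+C\varepsilon^{1/4}+o(1).
$$

Steps 4 and 5 cover every comparator, uniformly in $P$. Hence $\limsup_nnR_n\le d/2+C\varepsilon^{1/4}$. Let $\varepsilon\downarrow0$. ∎

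## D Proof of Theorem 3: Lower Bound

This direction is classical. We include the reduction because $\hat p$ may lie outside the model.

Fix $\nu\in\mathcal D$ and an interior point $b$ of $\Theta$. Take $\varepsilon,\rho,T,V$ as in Step 1 of Appendix C. Let $P_\theta$ and $\hat P$ be the joint laws with covariate law $\nu$ and conditional densities $p_\theta$ and $\hat p$. Put $\psi(\theta)=\mathbb E_{P_\theta}T$ and $\hat\psi=\mathbb E_{\hat P}T$.

Let $\theta\in\mathbb B(b,\rho)$ and $\|u\|\le\rho$. The function $g=u^\top T$ satisfies $|g|\le2\varepsilon$. By the variational formula for relative entropy and (C.5),
$$
\mathrm{KL}(P_\theta\|\hat P)\ge\mathbb E_{P_\theta}\log(1+g)-\mathbb E_{\hat P}\,g\ge u^\top(\psi(\theta)-\hat\psi)-\frac{1+C\varepsilon}2u^\top Vu .
$$
Maximizing over $u$ gives, for each fixed $A>0$ and all large $n$,
$$
n\,\mathrm{KL}(P_\theta\|\hat P)\ge\frac{\min\{n\|V^{-1/2}(\hat\psi-\psi(\theta))\|^2,\ A\}}{2(1+C\varepsilon)} .
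$$

The function $\sqrt{p_\theta}$ is $C^1$ in $\theta$ and $I_\nu$ is continuous. So $(P_\theta)$ is differentiable in quadratic mean (van der Vaart, 1998, Lemma 7.6). For such a model with nonsingular information, the local asymptotic minimax theorem (ibid., Theorem 8.11) gives, for every bowl-shaped loss $\mathcal L$ and every estimator sequence,
$$
\liminf_n\sup_{\theta\in\Theta\cap\mathbb B(b,\rho)}\mathbb E_\theta\,\mathcal L\big(\sqrt n(\hat\psi-\psi(\theta))\big)\ge\mathbb E\,\mathcal L(Z),
$$
where $Z\sim N(0,\psi'(b)I_\nu(b)^{-1}\psi'(b)^\top)$.

Both $\psi'(b)$ and $I_\nu(b)$ are within $C\varepsilon$ of $V$. Thus $\mathbb E\|V^{-1/2}Z\|^2\ge d-C\varepsilon$. Since $\mathcal E_n(\hat p,P_\theta)\ge\mathbb E\,\mathrm{KL}(P_\theta\|\hat P)$, letting $A\to\infty$ and then $\varepsilon\downarrow0$ gives $\liminf_nnR_n\ge d/2$. ∎

## E Proof of Proposition 5

Let $\Theta=[0,1]^d$ and $U=(-1,2)^d$. Let $\mathcal C_j$ be the set of centers of the $2^{jd}$ dyadic subcubes of $\Theta$ of side $2^{-j}$. Choose a smooth function $\chi$ with values in $[0,1]$, support in $(-\frac12,\frac12)^d$ and $\chi(0)=1$. Put $a_j=2^{-jq}/(8j^2)$.

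The sample space carries counting measure and has three parts.

- On $\{0,1\}^d$, $p_\theta$ is one half of the product Bernoulli law with logits $\theta$.
- For $j\ge1$ and $z\in\mathcal C_j$, there is an atom with $p_\theta(j,z)=a_j\{2^{-jd}+\chi(2^j(\theta-z))^q\}$.
- A final atom $\ast$ receives the remaining mass.

At each level $j$, at most one bump is nonzero at a given $\theta$. Level $j$ has total mass at most $2a_j$, so $p_\theta(\ast)\ge1/4$. The map $\theta\mapsto p_\theta(\ast)$ is $C^1$ with bounded gradient, because $\sum_ja_j2^j<\infty$. Moreover,
$$
\sum_{j,z}\frac{\|\nabla p_\theta(j,z)\|^q}{p_\theta(j,z)^{q-1}}\le q^q\|\nabla\chi\|_\infty^q\sum_ja_j2^{jq}<\infty .
$$
This verifies A1 with exponent $q$. Assumption A2 follows from continuity and compactness, and the Bernoulli part gives A3.

Fix $n$ and an estimator. Let $\hat p_0$ be its output on the sample $(\ast,\dots,\ast)$. For each $j$, some $z\in\mathcal C_j$ has $\hat p_0(j,z)\le2^{-jd}$. Choose $\eta>0$ with $(1-\eta)^nd>q$.

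Take $P=(1-\eta)\delta_\ast+\eta\,\delta_{(j,z)}$ and the comparator $\theta=z$. Since $\hat p\le1$ always,
$$
\mathcal E_n(\hat p,P)\ge-\log4+\eta\log a_j+\eta(1-\eta)^n\,jd\log2 .
$$
The right side tends to infinity with $j$. ∎

## F Proofs of Theorem 6 and Corollary 7

Fix $\theta\in\mathbb R^d$. Treat the test pair as observation $N=n+1$, and let $\xi_i=y_i-\theta^\top x_i$. Let $H$ be the orthogonal projector onto the column space of the $N\times d$ design matrix, and write $h_i=H_{ii}$.

**A positivity property.** We first show that
$$
\mathbb E\|H\xi\|^2\ge\mathbb E\sum_ih_i\xi_i^2.\tag{F.1}
$$
By exchangeability, it suffices to prove $\mathbb E[H_{12}\xi_1\xi_2]\ge0$. For $\delta>0$ and $i=1,2$, define
$$
G=\delta I+\sum_{j\ge3}x_jx_j^\top,\qquad \gamma_i=(1+x_i^\top G^{-1}x_i)^{-1/2},\qquad u_i=\gamma_iG^{-1/2}x_i .
$$
Then $\|u_i\|<1$, and the Woodbury identity gives
$$
H^\delta_{12}:=x_1^\top(G+x_1x_1^\top+x_2x_2^\top)^{-1}x_2=\frac{\gamma_1\gamma_2\,u_1^\top u_2}{1-(u_1^\top u_2)^2}=\gamma_1\gamma_2\sum_{j\text{ odd}}\langle u_1^{\otimes j},u_2^{\otimes j}\rangle .
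$$
All terms have the same sign, so the partial sums are bounded by $|H_{12}^\delta|\le1$. Given $G$, the first two observations are i.i.d. Therefore
$$
\mathbb E[H^\delta_{12}\xi_1\xi_2\mid G]=\sum_{j\text{ odd}}\big\|\mathbb E[\gamma_1\xi_1u_1^{\otimes j}\mid G]\big\|^2\ge0 .
$$
Letting $\delta\downarrow0$ proves (F.1) by dominated convergence.

**Proof of Theorem 6.** Let $r=\xi-H\xi$ be the residual vector. For real numbers $a$ and $a'$, the Cauchy–Schwarz inequality gives
$$
c\,a^2+(1-c)h\,a'^2\ge\varphi_c(h)(a'-a)^2 .
$$
Using $\|\xi\|^2=\|r\|^2+\|H\xi\|^2$ and (F.1), we obtain
$$
\mathbb E\|\xi\|^2\ge\mathbb E\sum_i\{r_i^2+c(H\xi)_i^2+(1-c)h_i\xi_i^2\}\ge\mathbb E\sum_i\{1+\varphi_c(h_i)\}r_i^2 .
$$
The leave-one-out identity is $r_N=(1-h)(y_*-\hat\theta_{\rm LS}^\top x_*)$. By exchangeability,
$$
\mathbb E\big[w_c(h)(y_*-\hat\theta_{\rm LS}^\top x_*)^2\big]\le\mathbb E(y_*-\theta^\top x_*)^2 .
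$$
The quadratic terms in the log-likelihood ratio thus have nonpositive total expectation. Hence
$$
\mathbb E\log\frac{p_\theta}{\hat p}\le-\frac12\,\mathbb E\log w_c(h)=\frac12\,\mathbb E\big[2\ell(h)-\log(1+\varphi_c(h))\big].
$$
Finally, $h\ge(1-h)\ell(h)$ gives
$$
\log(1+\varphi_c)\ge\frac{\varphi_c}{1+\varphi_c}=\frac{(1-c)h}{1+(1-c^2)h/c}\ge\ell(h)\,\frac{(1-c)(1-h)}{1+h/c}\ge\ell(h)\Big(1-c-\frac{2h}c\Big).
$$
The left side is also nonnegative, and (3.1) follows. ∎

**Proof of Corollary 7.** For part 1, suppose that $\mathbb E\,\ell(h)<\infty$ at sample size $n_0$. Let $\Sigma=\mathbb Exx^\top\succ0$ and fix $\eta\in(0,1)$. Truncating $x$ and applying Hoeffding's inequality shows that the event
$$
\sum_{n_0<i\le n}x_ix_i^\top\succeq(1-\eta)n\Sigma
$$
fails with exponentially small probability. On this event,
$$
h\le\ell(h)\le x_*^\top A_n^{-1}x_*\le\frac{x_*^\top\Sigma^{-1}x_*}{(1-\eta)n}.
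$$
By dominated convergence, its contribution to (3.1) is at most $(d+o(1))/(2(1-\eta)n)$.

Off the event, bound $\ell(h)$ by its value computed from the first $n_0$ observations. That value is integrable and independent of the event, so this contribution is exponentially small. Let $\eta\downarrow0$.

For part 2, $h$ has the $\mathrm{Beta}\big(\frac d2,\frac{n+1-d}2\big)$ law. Therefore
$$
\mathbb E\frac h{1-h}=\frac d{n-d-1},\qquad \mathbb E\frac{h^2}{1-h}=\frac d{n-d-1}\cdot\frac{d+2}{n+1}.
$$
Insert $\ell(h)\le h/(1-h)$ into (3.1), and use $c=\sqrt{d/n}$ and $d+2\le3d$. ∎
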